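\documentclass[11pt,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\renewcommand{\P}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\bpi}{\bar\pi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[A Finite Facet Test for Any Number of Rows]{Interpolation in\\ Gomory and Johnson's Infinite Group Problem.\\ A Finite Facet Test for Any Number of Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gomory and Johnson linked the finite and infinite group problems of integer programming by interpolation. For one row, and by a theorem of Hildebrand, K\"oppe and Xu for two rows, the link is exact: minimal functions interpolate to minimal functions, and an interpolant is a facet if and only if it is extreme on a threefold finer grid. We establish this link for every number of rows. We first show that the only lattice complexes on which interpolation can preserve minimality are the products of the standard one- and two-dimensional complexes. In particular, no triangulation works beyond two rows. We then prove the threefold test for multi-affine interpolation on every such product. Finally, we show that the facets certified in this way are dense among all continuous minimal functions if and only if the product has at most one one-dimensional factor. This singles out one complex in each dimension.
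\end{abstract}

\maketitle

\section{Introduction}

Cutting planes derived from a single row of the simplex tableau are a standard part of integer programming solvers. Cuts derived from $k$ rows at once are much less understood. Their theory rests on two models: Gomory's finite group problem \cite{gom}, and the infinite group problem of Gomory and Johnson \cite{gj}. In the finite model, the strongest cuts are the vertices of an explicit polytope and are recognized by linear algebra. In the infinite model, a single function yields a cut for every tableau with a given right-hand side, but recognizing the strongest functions, the \emph{facets}, is a problem about functional equations.

Gomory and Johnson proposed to pass between the two models by interpolation. Three things are needed for this to succeed. Interpolation should preserve minimality. A finite computation should decide whether an interpolant is a facet. And enough interpolants should be facets to account for all cuts. This paper obtains all three for every~$k$.

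\subsection{Recent Literature}
For one row, Basu, Hildebrand and K\"oppe \cite{bhk1,survey} showed that a continuous piecewise linear minimal function with breakpoints in $\frac1q\Z$ is a facet exactly when its restriction to $\frac1{mq}\Z$ is extreme, for any $m\ge3$. K\"oppe and Zhou \cite{kz-search} showed that $m=2$ does not suffice. For the standard triangulation of the plane, the corresponding statement about extremality was proved for diagonally constrained functions in \cite{bhk3}. Hildebrand, K\"oppe and Xu \cite{hkx} removed that restriction and included facets. They leave open when results of this kind can hold for $k\ge3$.

A separate line of work shows that extreme functions are dense among continuous minimal functions. This is due to Basu, Hildebrand and Molinaro \cite{bhm} for one row (see also \cite{kz-inject}) and to Lebair and Basu \cite{lb} for any number of rows. The functions constructed there are certified by the $(k+1)$-slope theorem \cite{bhkm}, which is only a sufficient condition. Lebair and Basu note that the interpolation step of the one-row proof had no counterpart in general dimension.

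\subsection{Contributions}
Let $\P^{r,s}$ be the product of $r$ copies of the standard triangulation of $\R^2$ and $s$ copies of the subdivision of $\R$ into unit intervals, where $2r+s=k$. We interpolate on $\P^{r,s}$ affinely in each factor separately, and prove the following.
\begin{enumerate}
\item This interpolation preserves minimality. Up to a unimodular change of coordinates, the complexes $\P^{r,s}$ are the only periodic complexes with vertex set $\Z^k$ that carry any interpolation rule with this property (Theorem~\ref{thm:class}).
\item For every $k$ and every $m\ge3$, a minimal interpolant is a facet if and only if it is extreme, if and only if its restriction to the $m$-fold finer grid is extreme (Theorem~\ref{thm:main}(a)). The resulting test takes polynomial time, even when $k$ is part of the input. The main theorem of \cite{hkx} is the case $(r,s)=(1,0)$, and we obtain a short new proof of it.
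\item The facets among the interpolants are uniformly dense in the continuous minimal functions if and only if $s\le1$ (Theorem~\ref{thm:main}(b)). Here we assume that every row has a fractional right-hand side, which a unimodular change of rows always achieves.
\end{enumerate}
Thus the two obvious ways to go beyond two rows both fail. Triangulations lose minimality, and the cubical complex has too few facets. The complex that works is obtained by grouping the rows in pairs. Its interpolants are piecewise polynomial of degree at most $\lceil k/2\rceil$. We make no claim about testing general piecewise linear functions of three or more variables.

Two ideas of \cite{hkx} underlie part (2): moving the values at $t$ and $1-t$ on an edge to the points $\frac1m$ and $1-\frac1m$, and the hidden interval lemma. We combine them into linear operators that preserve every additivity relation at once. Such operators can be applied to one factor at a time. The longest part of the paper is the construction for part (3).

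\subsection{Outline}
Section~\ref{sec:prelim} reviews the group problem. Section~\ref{sec:product} introduces the product complexes and proves the classification. Section~\ref{sec:samplers} constructs the operators just mentioned. Section~\ref{sec:height} constructs the approximating minimal functions, and can be read independently of Section~\ref{sec:samplers}. Section~\ref{sec:main} states and proves the main result. A general position argument is postponed to the appendix.

\section{The Infinite Group Problem}\label{sec:prelim}

\subsection{Minimal functions, extreme functions and facets}
Let $G$ be $\R^k$ or $\frac1q\Z^k$, and let $f\in G\setminus\Z^k$. The group problem $R_f(G,\Z^k)$ concerns the finitely supported functions $y\colon G\to\Z_+$ with $\sum_x x\,y(x)\in f+\Z^k$. A function $\pi\colon G\to\R_+$ is \emph{valid} if $\sum_x\pi(x)y(x)\ge1$ for all such $y$. A valid function is \emph{minimal} if no other valid function lies below it. It is \emph{extreme} if it is not the midpoint of two distinct valid functions. It is a \emph{facet} if no other valid function gives equality for all $y$ for which $\pi$ does. Facets are extreme and extreme functions are minimal. If a minimal function is the midpoint of two valid functions, then both are minimal. See \cite{survey} for these facts.

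\subsection{Triples and tight triples}
Write $x^*=f-x$ for the \emph{mirror image} of $x$. A \emph{triple} is a point $(x,y,z)$ with $x+y+z\equiv f\pmod{\Z^k}$. For a function $\phi$ put
\[
\Sigma\phi(x,y,z)=\phi(x)+\phi(y)+\phi(z).
\]
A triple is \emph{tight} for $\pi$ if $\Sigma\pi=1$ there. For minimal $\pi$ this means $\pi(x)+\pi(y)=\pi(x+y)$. In this notation the standard tools read as follows.

\begin{theorem}[\cite{gom,gj,tspace,bhkm}]\label{thm:tools}
Let $\pi\colon G\to\R$ be bounded and $\Z^k$-periodic.
\begin{enumerate}[\rm(i)]
\item $\pi$ is minimal if and only if $\pi(0)=0$, $\pi(x)+\pi(x^*)=1$ for all $x$, and $\Sigma\pi\ge1$ on all triples. Every minimal function is bounded and periodic.
\item \textup{(Facet Theorem)} A minimal function $\pi$ is a facet if no other minimal function is tight on all tight triples of $\pi$.
\item For $G=\frac1q\Z^k$, a minimal function $\pi$ is extreme if and only if the only periodic $\tilde\pi\colon G\to\R$ with $\tilde\pi(0)=0$ and $\Sigma\tilde\pi=0$ on all tight triples is $\tilde\pi=0$.
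\end{enumerate}
\end{theorem}

Nonnegativity need not be assumed in (i), since a bounded subadditive function is nonnegative.

\subsection{The Interval Lemma}
\begin{lemma}[{\cite[Theorem 1.7]{bhk3}}]\label{lem:interval}
Let $\Phi$ be a convex set of dimension $2d$ in $\{(x,y,z)\in(\R^d)^3: x+y+z=c\}$. If continuous functions satisfy $\phi_1(x)+\phi_2(y)+\phi_3(z)=0$ on $\Phi$, then they are affine, with a common gradient, on the respective projections of $\Phi$.
\end{lemma}

\subsection{Scaling convention}
Once a denominator $q$ with $f\in\frac1q\Z^k$ is fixed, we multiply all coordinates by $q$. The grid becomes $\Z^k$, functions have period $q$, and the right-hand side becomes $F=qf\in\Z^k$. We call these \emph{lattice coordinates}.

\section{Product Complexes and Interpolation}\label{sec:product}

Table~\ref{tab} lists the notation that is used in more than one section. We write $[k]=\{1,\dots,k\}$ and denote the unit vectors by $\e^i$.

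\begin{table}[h]
\begin{tabular}{llr}
Symbol & Description & Reference\\ \hline
$x^*$, $\Sigma\phi$ & Mirror image; sum of $\phi$ over a triple & Section~\ref{sec:prelim}\\
$\P^{r,s}$ & Product complex & Section~\ref{ss:multi}\\
$\M^{r,s}_q$ & Periodic multi-affine functions on $\frac1q\P^{r,s}$ & Section~\ref{ss:multi}\\
$\T$ & Complex of triples & Section~\ref{ss:multi}\\
$A$, $A^\vee$ & A pattern and its dual & \eqref{eq:pattern}\\
$u$, $h$ & Signed sum of boxes; height function & \eqref{eq:u}, \eqref{eq:h}
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\subsection{Multi-affine interpolation}\label{ss:multi}
Let $k=2r+s$. The \emph{defining forms} are $x_1,\dots,x_k$ and $x_{2j-1}+x_{2j}$ for $j\le r$. The complex $\P^{r,s}$ is cut out by the hyperplanes on which a defining form takes an integer value. It is the product of $r$ \emph{planar factors}, with coordinates $\{2j-1,2j\}$, and $s$ \emph{linear factors}.

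Each face of $\P^{r,s}$ is a product of simplices. For $x\in\R^k$, take the barycentric coordinates of $x$ in each factor and form their product. This is a probability distribution $\mu_x$ whose support is the vertex set of the smallest face containing $x$. The \emph{interpolant} of $\phi\colon\Z^k\to\R$ is $x\mapsto\int\phi\,d\mu_x$. The interpolants are exactly the \emph{multi-affine} functions, that is, the functions that on each closed cell are affine in each factor separately. Let $\M_q^{r,s}$ be the space of $\Z^k$-periodic functions that are multi-affine on $\frac1q\P^{r,s}$. Since the complexes refine each other,
\begin{equation}\label{eq:refine}
\M^{r,s}_q\subseteq\M^{r,s}_{mq}\qquad(m\ge1).
\end{equation}

In lattice coordinates, let $\T$ be the complex on the set of triples that is cut out by the hyperplanes on which a defining form of $x$, $y$ or $z$ is an integer. Its faces are products of faces of the corresponding complexes of the factors.

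\begin{lemma}[Coupling]\label{lem:coupling}
Let $(x,y,z)$ lie in the relative interior of a face $\Phi$ of $\T$. The vertices of $\Phi$ are integral, and some probability distribution whose support is the vertex set of $\Phi$ has marginals $\mu_x,\mu_y,\mu_z$. In particular, $\Phi$ projects onto the smallest faces of $\P^{r,s}$ containing $x$, $y$ and $z$.
\end{lemma}

\begin{proof}
It suffices to treat one factor and then take the product distribution. Integrality is clear for a linear factor. For a planar factor it is known \cite{bhk3,hkx}: append to each of $x,y,z$ the negative of its coordinate sum, so that $\Phi$ becomes a set of $3\times3$ tables with fixed integer row and column sums and integer bounds on the entries. This is an integral polytope.

Write $(x,y,z)$ as a convex combination of all vertices of $\Phi$ with positive weights. The first marginal has mean $x$ and is supported on lattice points of the smallest simplex containing $x$. Hence it is $\mu_x$. The same applies to $y$ and $z$.
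\end{proof}

\begin{corollary}\label{cor:minimal}
Let $f\in\frac1q\Z^k$. A function $\pi\in\M_q^{r,s}$ is minimal if and only if its restriction to $\frac1q\Z^k$ is minimal. In that case its tight triples form the union of those closed faces of $\T$ whose vertices are all tight.
\end{corollary}

\begin{proof}
On the relative interior of $\Phi$, the value of $\Sigma\pi$ is an average, with positive weights, of its values at the vertices of $\Phi$. The symmetry condition says that all triples $(0,x,x^*)$ are tight, and these form a union of faces. Now apply Theorem~\ref{thm:tools}(i).
\end{proof}

\subsection{No other complex interpolates}
A \emph{lattice complex} is a locally finite, $\Z^k$-periodic complex of polytopes that covers $\R^k$ and has vertex set $\Z^k$. An \emph{interpolation rule} on it assigns to each $x$ a probability distribution $\mu_x$ with mean $x$, whose support is the vertex set of the smallest face containing $x$. We require the rule to commute with lattice translations. The rule \emph{preserves minimality} if, for all $q$ and $f\in\frac1q\Z^k\setminus\Z^k$, it takes minimal functions for $R_f(\frac1q\Z^k,\Z^k)$ to minimal functions for $R_f(\R^k,\Z^k)$.

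\begin{theorem}[Classification]\label{thm:class}
A lattice complex carries an interpolation rule that preserves minimality if and only if it is the image of some $\P^{r,s}$ under a matrix in $\mathrm{GL}_k(\Z)$. In particular, for $k\ge3$ there is no lattice triangulation on which linear interpolation preserves minimality.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:minimal}. Conversely, let $\mu$ be such a rule on a lattice complex $\P$.

\textbf{Step 1.} \emph{If $x^1+x^2+x^3=0$, there are random vectors $X^\nu$ with laws $\mu_{x^\nu}$ and $X^1+X^2+X^3=0$.}
Otherwise Farkas' lemma gives functions $\phi_\nu$ on the three supports with $\sum_\nu\int\phi_\nu\,d\mu_{x^\nu}<0$, although $\sum_\nu\phi_\nu(v^\nu)\ge0$ whenever $v^1+v^2+v^3=0$. Scale them so that $|\phi_\nu|\le\frac1{12}$. For a large integer $M$ put $p^\nu=4^{\nu-1}M\e^1$, $F=21M\e^1$ and $q=100M$. Define $\pi$ on $\Z^k/q\Z^k$ by
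\[
\pi(0)=0,\quad \pi(F)=1,\quad \pi(p^\nu+v)=\tfrac13+\phi_\nu(v),\quad \pi(F-p^\nu-v)=\tfrac23-\phi_\nu(v)
\]
for $v$ in the $\nu$-th support, and by $\pi=\frac12$ elsewhere. A triple that contains $0$ is tight. On any other triple all values are at least $\frac14$, so $\Sigma\pi\ge1$ unless all three points have the form $p^\nu+v$. In that case each $\nu$ occurs once, and again $\Sigma\pi\ge1$. So $\pi$ is minimal. Its interpolant has $\Sigma\pi<1$ at the triple $(p^\nu+x^\nu)_\nu$, a contradiction.

\textbf{Step 2.} \emph{$\P$ is a lattice dicing in the sense of \cite{er}.}
Let $W(x)$ be the linear space parallel to the support of $\mu_x$. Step 1 gives $W(-x-y)\subseteq W(x)+W(y)$. Let $\mathcal A$ be the set of primitive integer normals, up to sign, of the $(k-1)$-dimensional faces. For $a\in\mathcal A$, the set $\{x:W(x)\subseteq a^\perp\}$ is a group. It contains $\Z^k$ and a face with normal $a$, hence all of $a^\perp+\Z^k$. Therefore
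\begin{equation}\label{eq:dicing}
a\cdot x\in\Z\quad\Longrightarrow\quad a\cdot v=a\cdot x\ \text{ for all $v$ in the support of $\mu_x$}.
\end{equation}
So the hyperplanes $a\cdot x\in\Z$ avoid the interiors of the cells, and they cut out exactly $\P$. A point at which $k$ independent members of $\mathcal A$ are integral is a vertex, so it lies in $\Z^k$. Hence any $k$ independent members form a basis of $\Z^k$, and every minimal linear dependence in $\mathcal A$ can be written with coefficients $\pm1$.

\textbf{Step 3.} \emph{Every minimal dependence has three terms.}
Let $X$ have law $\mu_x$. For $a,b\in\mathcal A$, the law of $(a\cdot X,b\cdot X)$ depends only on $(a\cdot x,b\cdot x)$. Indeed, if $x'$ has the same two values, apply Step 1 to $(x',x-x',-x)$ and use \eqref{eq:dicing} for $x-x'$. This expresses the law for $x'$ through $\mu_{-x}$ alone.

Suppose that $a_1+\dots+a_n=0$ is a minimal dependence with $n\ge4$. Choose $x$ with $a_1\cdot x=a_2\cdot x=a_3\cdot x=\frac12$. For $i<j\le3$ there is also a point at which $a_i$ and $a_j$ equal $\frac12$, $a_n$ equals $-1$, and the other terms vanish. Applying \eqref{eq:dicing} at that point, we get $a_i\cdot X+a_j\cdot X=1$ almost surely. These three equations give $a_1\cdot X=\frac12$, which is not an integer.

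\textbf{Step 4.} Use $k$ independent members of $\mathcal A$ as coordinates. By Step 3, every other member has the form $x_i\pm x_j$. Two of them cannot have both indices in common, as this gives a determinant $2$. They cannot have one index in common, as this gives a minimal dependence with four terms. After permuting coordinates and changing signs, $\P=\P^{r,s}$.
\end{proof}

\section{Interval Lemma -- Transfer to a Finite Grid}\label{sec:samplers}

In this section we work in a single factor $\R^d$, $d\in\{1,2\}$, in lattice coordinates. Fix $m\ge3$.

\begin{definition}
A \emph{sampler} is a linear map $T$ from continuous functions on $\R^d$ to functions on $\frac1m\Z^d$ with the following properties.
\begin{enumerate}[(S1)]
\item $T\phi(x)$ is a fixed finite linear combination of values of $\phi$ on the smallest face containing $x$.
\item $T$ commutes with the substitutions $x\mapsto\pm x+t$, $t\in\Z^d$.
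\item $T$ takes each affine function to its restriction.
\item If $d=2$, there is a sampler $S$ on $\R$ with $T(g\circ\ell)=(Sg)\circ\ell$ for all continuous $g$ and all defining forms $\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}[Samplers preserve additivity]\label{lem:preserve}
Let $\Phi$ be a face of $\T$, and let continuous functions satisfy $\phi_1(x)+\phi_2(y)+\phi_3(z)=0$ on $\Phi$. Then $T\phi_1,T\phi_2,T\phi_3$ satisfy the same equation at all points of $\Phi$ in $(\frac1m\Z^d)^3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coupling}, the projections $I_1,I_2,I_3$ of $\Phi$ are faces. By (S1), only the restriction of $\phi_\nu$ to $I_\nu$ matters. Up to permutation there are three cases.

\textbf{Case 1.} \emph{$I_1$ is a point.} The equation says that $\phi_3(z)+\phi_2(t-z)$ equals the constant $-\phi_1|_{I_1}$ on $I_3$, for some $t\in\Z^d$. This is preserved by (S2) and (S3).

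\textbf{Case 2.} \emph{$I_1$ and $I_2$ are nonparallel edges.} Let $\ell_\nu$ be the defining form that is constant on $I_\nu$. Write $\phi_1=g_1\circ\ell_2$ on $I_1$ and $\phi_2=g_2\circ\ell_1$ on $I_2$. On $\Phi$ we have $\ell_2(x)=c_2-\ell_2(z)$ and $\ell_1(y)=c_1-\ell_1(z)$ with integers $c_1,c_2$. So the equation says
\[
\phi_3=-g_1(c_2-\ell_2)-g_2(c_1-\ell_1)\quad\text{on }I_3 .
\]
By (S2) and (S4), applying $T$ replaces $g_\nu$ by $Sg_\nu$ in all three formulas.

\textbf{Case 3.} \emph{The three faces have a direction in common.} If all three have dimension $d$, the functions are affine by Lemma~\ref{lem:interval}, and (S3) applies. Otherwise $d=2$ and we may assume that $I_1$ is an edge, on which $\ell$ is constant. Apply Lemma~\ref{lem:interval} in the direction of $I_1$ near each relative interior point of $\Phi$. It shows that $\phi_1$ is affine and that $\phi_2,\phi_3$ have the same constant slope in that direction. Subtract from all three functions a linear function with this slope, adjusting constants so that the equation is kept and $\phi_1=0$. Then $\phi_2=g\circ\ell$ and $\phi_3=-g(c-\ell)$ with $c\in\Z$, and we conclude as in Case 2.
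\end{proof}

\begin{lemma}[Samplers detect every function]\label{lem:detect}
For every continuous $\phi\ne0$ there is a sampler $T$ with $T\phi\ne0$.
\end{lemma}

\begin{proof}
Let $d=1$ and $0<t<1$. Write $g=g^0+g^1$, where $g^0$ is the interpolant of $g|_\Z$. Let $S_tg$ be $g^0$ plus the function that, for each $j\in\Z$, takes the value $g^1(j+t)$ at $j+\frac1m$, the value $g^1(j+1-t)$ at $j+1-\frac1m$, and zero elsewhere. The two points differ because $m\ge3$. This is a sampler, and $S_tg\neq0$ for some $t$ if $g\ne0$. The device comes from \cite[Section 5]{hkx}.

Let $d=2$. The maps $x\mapsto\pm x+t$, $t\in\Z^2$, permute the triangles simply transitively. Choose a triangle $K$ and $n\ge2$ such that $\phi$ is nonzero on $K_n=K\cap\frac1n\Z^2$. Let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates of $K$. We use a discrete relative of the hidden interval lemma of \cite{hkx}:
\begin{equation}\label{eq:hidden}
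\textstyle\sum_\nu g_\nu(\beta_\nu)=0\text{ on }K_n\quad\Longrightarrow\quad\text{each $g_\nu$ is affine on }\{0,\frac1n,\dots,1\}.
\end{equation}
To see this, compare neighboring points with equal $\beta_3$. This gives $g_1(\frac{i+1}n)-g_1(\frac in)=g_2(\frac{j+1}n)-g_2(\frac jn)$ for $i+j<n$. Take $j=0$ and use symmetry.

Let $U$ be the space of functions on $K_n$ of the form $\sum_\nu g_\nu(\beta_\nu)$. Let $S=S_t$ with $t\in\frac1n\Z$. By \eqref{eq:hidden},
\[
\textstyle\sum_\nu g_\nu(\beta_\nu)\ \longmapsto\ \sum_\nu(Sg_\nu)(\beta_\nu)
\]
is a well-defined linear map from $U$ to functions on $K_m$. On each edge of $K$ it acts as $S$ applied to the restriction to that edge. Extend it to all functions on $K_n$, by this edge formula at boundary points of $K_m$, and by an arbitrary linear extension at interior points. Transport the result to all triangles by (S2). The definitions agree on common edges because $S$ commutes with reflections. On each triangle a defining form equals $\pm\beta_\nu$ plus an integer, so we have obtained a sampler $T$.

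If $\phi|_{K_n}\notin U$, choose the extension so that $T\phi\ne0$ at an interior point of $K_m$. Such a point exists since $m\ge3$. Otherwise $\phi|_{K_n}=\sum_\nu g_\nu(\beta_\nu)$. If all $g_\nu$ are affine, then $T\phi$ is a nonzero affine function on $K_m$. If $g_1$ is not affine, choose $t$ so that $S_tg_1$ is not affine. Then $T\phi\ne0$ by \eqref{eq:hidden} with $m$ in place of $n$.
\end{proof}

\section{Minimal Functions from Height Functions}\label{sec:height}

Throughout this section $s\le1$, the vector $f$ is rational with no integer coordinate, and $\pi_0$ is a continuous minimal function. Call $\phi$ \emph{odd} if $\phi(x^*)=-\phi(x)$. For a large number $N$ put
\[
\phi_0=N(\pi_0-\tfrac12),\qquad H=24k^2,\qquad L=100H .
\]
Then $\phi_0$ is odd and $\Sigma\phi_0\ge\phi_0(0)$. We will construct, on a fine grid, an odd function $h$ close to $2\phi_0$ with $\Sigma h\ge h(0)$. It will be a \emph{height function}: its values at $x$ and $x+\e^i$ always differ by $\pm1$.

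The plan is as follows. The function $h$ is a sum of univariate zigzags and of signed indicators of boxes. Perturbations are constant along segments of slope $\pm1$, so they can survive only where walls of boxes meet. At those places we plant tight faces, called gadgets. A triple could imitate different gadgets in different coordinates, so we place gadgets in deep pits, which give such triples slack. The pits have walls of their own. These are all tied to one fixed finite list of pits, so the construction terminates.

\subsection{Patterns and templates}
A \emph{pattern} with \emph{support} $D\subseteq[k]$ consists of an \emph{orientation} $\sigma\in\{\pm1\}^D$ and a function
\begin{equation}\label{eq:pattern}
A(\xi)=\sum_{J\in\mathcal J_+}\prod_{i\in J}(1-\xi_i)-\sum_{J\in\mathcal J_-}\prod_{i\in J}\xi_i,\qquad \xi\in\{0,1\}^k,
\end{equation}
where the sets $J$ form a partition of $D$. The function $A$ is nonincreasing and has at most $k$ terms. Its \emph{dual} $A^\vee(\xi)=-A(\one-\xi)$, with the same orientation, is again a pattern. For $\xi\in\Z^k$ we evaluate $A$ at the nearest point of $\{0,1\}^k$.

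A \emph{template} consists of three patterns $A,A',A''$ whose orientations are restrictions of one $\sigma\in\{\pm1\}^k$, a vector $n\in\{0,1,2\}^k$, and a polytope
\[
P\subseteq\{(\xi,\xi',\xi'')\in[0,1]^{3k}:\ \xi+\xi'+\xi''=n\}.
\]
We use four kinds. Entries of $n$ that are not mentioned are zero.
\begin{description}
\item[Link] $A$ has support $[k]$. We are given a face $C$ of $[0,1]^k$, with free coordinates $D\ne\emptyset$, on which $A$ depends on every coordinate in $D$. Up to a constant, $A|_C$ is a pattern with support $D$. Let $A'$ be its dual, $A''=0$, and $n$ the largest vertex of $C$. The polytope $P$ is given by $\xi\in C$, $\xi''=0$.
\item[Split] $A=A_1+A_2$ with disjoint nonempty supports $D_1,D_2$. Let $A'=A_1^\vee$, $A''=A_2^\vee$, and $n=1$ on $D_1\cup D_2$. The polytope $P$ is given by $\xi'=0$ on $D_2$ and $\xi''=0$ on $D_1$.
\item[Corner] $A=\prod_{i\in D}(1-\xi_i)$, where $D$ strictly contains a planar factor $\{a,b\}$ with $\sigma_a=\sigma_b$. Let
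\[
A'=-\textstyle\prod_{i\in D\setminus\{a\}}\xi'_i,\qquad A''=(1-\xi''_a)(1-\xi''_b),
\]
and $n=1$ on $D$. The polytope $P$ is given by $\xi'_a=0$, $\xi''_a+\xi''_b=1$, and $\xi''_i=0$ for $i\ne a,b$.
\item[Interval] $A=\prod_{i\in D}(1-\xi_i)$, where $D\neq\emptyset$ meets each factor at most once. Since $s\le1$, we can write $D=\{a_0\}\sqcup D_0$ so that each $a\in D_0$ lies in a planar factor $\{a,a'\}$. Put $D_0'=\{a':a\in D_0\}$ and $\sigma_{a'}=-\sigma_a$. Let
\[
A'=\textstyle\prod_{i\in\{a_0\}\cup D_0'}(1-\xi'_i),\qquad A''=-\prod_{i\in D\cup D_0'}\xi''_i,
\]
$n_{a_0}=2$, and $n=1$ on $D_0\cup D_0'$. The polytope $P$ is given by $\xi_{a'}=\xi'_a=0$ and $\xi''_a=\xi''_{a'}$ for $a\in D_0$.
\end{description}
In each factor $\{a,a'\}$, the interval template is the relation between a horizontal, a vertical and a diagonal edge from \cite{hkx}. It has no analogue in a linear factor. This is the only place where the construction needs $s\le1$.

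\begin{lemma}\label{lem:template}
For each template, the minimum of
\[
\Theta=\|\xi\|_1+\|\xi'\|_1+\|\xi''\|_1+2\bigl(A(\xi)+A'(\xi')+A''(\xi'')\bigr)
\]
over integer vectors with $\xi+\xi'+\xi''=n$ is attained at every integer point of $P$. Except for links, $A+A'+A''=0$ at these points.
\end{lemma}

\begin{proof}
Changing one entry by one changes $\Theta$ by $\pm1$. Moving an entry that is outside $\{0,1\}$ towards that set decreases $\Theta$. After moving all entries into $\{0,1\}$, we can restore the sum $n$ with no more steps than we used. So it suffices to minimize $A+A'+A''$ over $0/1$ vectors.

For a link, let $\zeta$ be the vertex of $C$ that equals $\one-\xi'$ on $D$. Then $\xi\le\zeta$, so $A(\xi)\ge A(\zeta)$, with equality on $P$. The sum $A(\zeta)+A'(\xi')$ is constant. For a split, the same argument gives $A_1(\xi)+A'(\xi')\ge0$ and $A_2(\xi)+A''(\xi'')\ge0$, with equality on $P$.

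For a corner, suppose $A'=-1$. Then $\xi$ and $\xi''$ vanish on $D\setminus\{a\}$, and one of them vanishes at $a$. So $A+A''\ge1$. On $P$ we have $A''=0$ and $\xi'_b=1-\xi_a-\xi_b$, so $A'=-A$.

For an interval, suppose $A''=-1$. Then $\xi$ and $\xi'$ vanish on $D_0\cup D_0'$, and one of them vanishes at $a_0$. So $A+A'\ge1$. On $P$ the sum is $(2-\xi_{a_0}-\xi'_{a_0}-\xi''_{a_0})\prod_{a\in D_0}(1-\xi_a)=0$.
\end{proof}

\subsection{Boxes and gadgets}
We first work on the torus $\R^k/\Z^k$. A \emph{box} is a product of $k$ short closed arcs, together with a sign. Its \emph{walls} in coordinate $i$ are the two endpoints of the $i$-th arc. We orient walls outward for a positive box and inward for a negative box, so that the signed indicator decreases in the direction of orientation. We say that the boxes \emph{show} the pattern $A$ at $p$ if the sum of their signed indicators equals $A$ plus a constant on the open orthants near $p$. Here $\xi_i=1$ stands for the side of $p_i$ in direction $\sigma_i$.

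\subsubsection*{Background boxes}
For each integer $t$ with $1\le t\le N$, take a rectangular grid on whose cells $\phi_0$ varies by less than $1$. Use different hyperplanes for different $t$. Take the cells contained in $\{\phi_0\le-t\}$, shrink them slightly, and give them a negative sign. Let $w_0$ be the sum of their signed indicators. If the shrinking is slight enough, a point is lost through it for at most $k$ values of $t$. Hence the odd function $u_0(x)=w_0(x)-w_0(x^*)$ satisfies $|u_0-\phi_0|\le k+2$. No background box meets the mirror image of a background box.

\subsubsection*{Pits and bumps}
A \emph{pit} with center $p$ and pattern $A$ consists of $H$ strictly nested negative boxes around $p$ and, in the interior of the innermost one, one box for each term of $A$. The box for a term $J$ has $p_i$ as a wall for $i\in J$, and has $p_i$ in the interior of its arc for $i\notin J$, so that the pit shows $A$ at $p$. There is one special pit $O$. It consists of $4H$ strictly nested negative boxes $O_1\supset\dots\supset O_{4H}$ around the origin. For each corner of each $O_j$ with $j>H$ there is also one positive box near $f$, called a \emph{bump}. Pits and bumps are called \emph{units}. As a set, a pit is its outermost box.

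A \emph{site} is a point $p$ such that every $p_i$ is a wall of a box containing $p$. No two boxes will share a wall, so the boxes show a pattern with support $[k]$ at each site. A \emph{target} is a site together with a face $C$ as in the link template. A pit contains at most $n_0=3^k(8H+2k)^k$ targets, and we number them.

\subsubsection*{Entries}
Certain pits are called \emph{entries}. There is a \emph{shared entry} $E(t,A,\nu)$ with pattern $A$ for each $t\in\Z/3\Z$, each pattern $A$ with nonempty support, and each $\nu\le n_0$. There is also a \emph{private entry} for each target of the background boxes or of a bump. Its pattern is the pattern $A'$ of the link template of that target.

\subsubsection*{Gadgets}
A \emph{gadget} is a triple $(p,p',p'')$ together with a template whose three patterns are shown at the three points. The gadgets are the following.
\begin{enumerate}[(G1)]
\item An \emph{origin link} for each corner $p$ of $O_j$, $j>H$, with $C=[0,1]^k$. The point $p'$ is the corner, with the same orientation, of the bump $R$ assigned to $p$. The point $p''$ lies in the interior of $R^*$.
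\item An \emph{outer link} for each target of the background boxes or of a bump. The point $p$ is the site and $p'$ is the center of its private entry. The point $p''$ is the center of a new pit with pattern $0$.
\item A \emph{reduction} for each entry whose pattern is the first pattern of a split, corner or interval template. We choose one such template. The point $p$ is the center of the entry, and $p',p''$ are the centers of two new pits with patterns $A',A''$.
\item An \emph{inner link} for each target in a pit, except at the corners used in (G1). The entry $E(t,A,\nu)$ and the two new pits of its reduction have \emph{generation} $t$. All other pits have generation $0$. For the $\nu$-th target of a pit of generation $t$, the point $p$ is the site and $p'$ is the center of $E(t+1,A',\nu)$. The point $p''$ lies in no unit.
\end{enumerate}
Inner links create no boxes, so the list is finite. Two inner links that start in the same pit use different entries.

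In coordinate $i$, the background walls and their mirror images cut the circle into open arcs, called \emph{chambers}. Let $V_i$ consist of all walls in coordinate $i$ and the $i$-th coordinates of all gadget points. Mirror images of boxes are not counted as boxes here.

\begin{lemma}[General position]\label{lem:position}
The boxes can be placed so that the following hold in each coordinate $i$.
\begin{enumerate}[\rm(P1)]
\item The projections of the units and of their mirror images are pairwise disjoint. Each lies in a chamber. None contains $p''_i$ for an inner link.
\item The chamber of $0$ contains the projections of $O$, of the entries and of the mirrored bumps, and it contains $p'_i$ and $(p''_i)^*$ for every reduction. For an inner or outer link, $p_i$ lies in the closure of the chamber of $(p''_i)^*$.
\item No two boxes share a wall. The sets $V_i$, $V_i^*$ and $\{0,f_i\}$ are pairwise disjoint. The $i$-th coordinate of a gadget point is a wall only if $i$ is in the support of its pattern.
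\item Three elements of $V_i$, with repetition allowed, add up to $f_i$ only if they are $p_i,p_i',p_i''$ for a gadget, which is then unique. The number $p''_i$ of a link occurs in no other gadget. The number $p_i''$ of a reduction occurs otherwise only in first points of links.
\end{enumerate}
\end{lemma}

The proof is in the appendix.

\subsection{The height function}
Take a large $q$ such that $q$ and all entries of $F=qf$ are multiples of $4$, and pass to lattice coordinates. Move each element of $V_i$ by a bounded amount to an integer, so that every gadget satisfies
\begin{equation}\label{eq:sum}
p_i+p_i'+p_i''+\sigma_in_i\equiv F_i\pmod q .
\end{equation}
By (P4) this can be done by rounding, then correcting the third points of reductions, and then those of links. A wall at $p$ with orientation $\sigma$ is placed between the integers $p$ and $p+\sigma$, and boxes become sets of lattice points. Near the points of a gadget we use the local coordinates
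\[
x_i=p_i+\sigma_i\xi_i,\qquad y_i=p'_i+\sigma_i\xi'_i,\qquad z_i=p''_i+\sigma_i\xi''_i .
\]
By \eqref{eq:sum}, triples correspond to $\xi+\xi'+\xi''=n$. We write $P_g$ for the polytope of the gadget $g$, viewed as a set of triples.

For large $q$, distinct elements of $V_i\cup V_i^*\cup\{0,F_i\}$ are more than $10L$ apart. Also, a sum of three elements of $V_i$ is within $10L$ of $F_i$ only if they come from a gadget. Finally $|u_0(x)-\phi_0(x/q)|\le k+3$, so that
\begin{equation}\label{eq:background}
\Sigma u_0\ge u_0(0)-4(k+3).
\end{equation}
Let $w$ be the sum of the signed indicators of all boxes in units, and put
\begin{equation}\label{eq:u}
v(x)=w(x)-w(x^*),\qquad u=u_0+v .
\end{equation}
Note that $v\le0$ on pits. The \emph{gain} of a lattice triple is $\gamma=u_0(0)-\Sigma u$. By Lemma~\ref{lem:template}, it takes the same value $c_g$ at all integer points of $P_g$.

Let $d(x)$ be the number of nested boxes of pits that contain $x$. Let $d_i(x)\geq d(x)$ be the number of those whose $i$-th arc contains $x_i$. By (P1) and (P2), the values $c_g$ are as follows.
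\begin{itemize}
\item For an origin link at a corner of $O_j$, $c_g=j$.
\item For an outer link, $|c_g-2H|\le2k$.
\item For a reduction, $c_g=3H$.
\item For an inner link, $c_g=-v(x)-v(y)$ at any integer point $(x,y,z)$ of $P_g$.
\end{itemize}
In particular $0\le c_g\le4H$. Moreover, if the $i$-th coordinates of a triple are within $2L$ of those of $g$, in some order, then
\begin{equation}\label{eq:credit}
c_g\ge\Sigma d_i-2k,\qquad\text{and}\qquad\Sigma d_i\le3H\ \text{ unless $g$ is an origin link.}
\end{equation}

For an integer $c$ put $\delta_i(c)=\lfloor(c-4H+i-1)/k\rfloor$. This is nondecreasing in $c$, vanishes for $c=4H$, and satisfies $\sum_{i=1}^k\delta_i(c)=c-4H$. Choose integers $\lambda_p\equiv p\pmod 2$ for $p\in V_i$ such that every gadget satisfies
\begin{equation}\label{eq:depths}
\lambda_{p_i}+\lambda_{p'_i}+\lambda_{p''_i}=3L+n_i-2\delta_i(c_g).
\end{equation}
To do so, take $\lambda_p\in\{L,L+1\}$ except at third points, then solve \eqref{eq:depths} for the reductions, and then for the links. The parities are correct by \eqref{eq:sum}, and $|\lambda_p-L|\le9H$. Put $\lambda_0=3L$.

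Define $\psi_i\colon\Z/q\Z\to\Z$ as follows. For $p\in V_i\cup\{0\}$, put $\psi_i(p+t)=|t|-\lambda_p$ on the \emph{valley} $|t|\le\lambda_p$. Extend to the mirrored valleys so that $\psi_i$ is odd. At the remaining even integers put $\psi_i=0$. The remaining odd integers form pairs $t\ne t^*$, because $q\equiv F_i\equiv0\pmod4$. Give each pair the values $1$ and $-1$. Then $\psi_i$ is odd and has increments $\pm1$. Finally put
\begin{equation}\label{eq:h}
h(x)=\sum_{i=1}^k\psi_i(x_i)+2u(x).
\end{equation}
When a wall is crossed in the direction of its orientation, $\psi_i$ increases by $1$ and $2u$ changes by $0$ or $-2$. Hence $h$ is an odd height function. The difference $|h(x)-2\phi_0(x/q)|$ is bounded in terms of $k$ alone.

\subsection{Minimality}
\begin{proposition}\label{prop:valid}
Every lattice triple satisfies $\Sigma h\ge h(0)$. Equality holds at the integer points of every $P_g$.
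\end{proposition}

\begin{proof}
Since $h(0)=-3Lk+2u_0(0)-8H$, we have
\begin{equation}\label{eq:slack}
\tfrac12\bigl(\Sigma h-h(0)\bigr)=\sum_i\tfrac12(\Sigma\psi_i+3L)+4H-\gamma .
\end{equation}
From \eqref{eq:background} and $-v\le d+k$ we get
\begin{equation}\label{eq:gain}
\gamma\le\Sigma d+7k+12\le13H .
\end{equation}

\textbf{[Reduce to two kinds of coordinates].}
Suppose that $|x_i|\le3L$. Replace $x_i$ by $0$ and $y_i$ by $x_i+y_i$. This lowers $h(x)$ by $|x_i|$ and raises $h(y)$ by at most as much. So we may assume that in each coordinate either one of the three entries is $0$, or none lies in the valley of $0$.

In the first case we call the coordinate \emph{trivial}, and put $c_i=4H$ and $\eta_i=0$. If all three entries lie in valleys of $V_i$, the coordinate \emph{belongs to} a unique gadget $g_i$. We then put $c_i=c_{g_i}$ and $\eta_i=\frac12(|\xi_i|+|\xi'_i|+|\xi''_i|-n_i)\ge0$. In both cases, by oddness or by \eqref{eq:depths},
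\[
\tfrac12(\Sigma\psi_i+3L)=\delta_i(c_i)+\eta_i .
\]
With \eqref{eq:slack}, this proves equality on $P_g$. In any other coordinate one entry has $\psi_i\ge-1$, so $\frac12(\Sigma\psi_i+3L)\ge40H$. Then \eqref{eq:slack} is positive, because the remaining coordinates contribute at least $-4H$. So assume that there is no such coordinate.

Put $\Gamma=4H+\sum_i\delta_i(c_i)$. We must show $\gamma\le\Gamma+\sum_i\eta_i$. We have
\begin{equation}\label{eq:budget}
\Gamma\ge\min_ic_i\qquad\text{and}\qquad\Gamma\ge\frac1k\sum_ic_i-k .
\end{equation}
Let $\kappa_i=4H-\Sigma d$ for a trivial coordinate, and $\kappa_i=\Sigma d_i-\Sigma d\ge0$ otherwise. Then \eqref{eq:credit}, \eqref{eq:gain} and \eqref{eq:budget} give $\Gamma-\gamma\ge\frac1k\sum_i\kappa_i-(10k+12)$. Since $H=24k^2$,
\begin{equation}\label{eq:margin}
\text{we are done if all $\kappa_i\ge0$ and some $\kappa_i\ge H$.}
\end{equation}

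\textbf{Case 1.} \emph{Every coordinate is trivial or belongs to an origin link, and no point lies in $O$.}
If all coordinates are trivial, then $\Sigma d\le3H$. Otherwise $\Sigma d=0$ by (P1). In both cases every $\kappa_i\ge H$, and \eqref{eq:margin} applies.

\textbf{Case 2.} \emph{Every coordinate is trivial or belongs to an origin link, and $x\in O$.}
In each coordinate, $y_i^*$ and $z_i$ are equal or lie in the same chamber, by (P2). Hence $\Sigma u_0=u_0(0)$ and $\gamma=-\Sigma v$.

Suppose first that all coordinates are trivial, so $\Gamma=4H$. If $x=0$, equality holds because $h$ is odd. Otherwise we may assume that $y_i=0$ and $z_i=x_i^*$ for some $i$. Then (P1) gives
\[
\gamma=\sum_{j=1}^{4H}\bigl(1_{O_j}(x)+1_{O_j}(y)-1_{O_j}(x+y)\bigr).
\]
If $x,y\in O_j$, then no entry of $z$ is $0$. So in each coordinate $x$ or $y$ vanishes, and $x+y\in O_j$. Each summand is therefore at most $1$, and $\gamma\le\Gamma$.

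Now suppose that some coordinate belongs to an origin link $g$, at a corner of $O_j$, with bump $R$. Naming $y$ and $z$ as in that coordinate, we get $\gamma=d(x)-1_R(y)+1_{R^*}(z)$. We also have $d(x)\le\min_ic_i\le\Gamma$. So we are done unless $z\in R^*$, $y\notin R$ and $d(x)=\min_ic_i$. In that event every nontrivial coordinate belongs to $g$, with the points in the same order, and $x\in O_j$. In a trivial coordinate, (P1) rules out $z_i=0$ and $y_i=0$. So $x_i=0$, and $y_i=z_i^*$ lies in the $i$-th arc of $R$. Hence there is a nontrivial coordinate in which $y_i$ lies outside the arc of $R$. There $\xi_i\ge1$, $\xi'_i\ge1$ and $n_i=1$. So $\eta_i\ge1$, which suffices.

\textbf{Case 3.} \emph{Some coordinate belongs to a gadget of type \textup{(G2)--(G4)}, and some coordinate is trivial.}
Then $\Sigma d\le3H$ by \eqref{eq:credit}, and \eqref{eq:margin} applies.

\textbf{Case 4.} \emph{Some coordinate belongs to a gadget of type \textup{(G2)--(G4)}, and no coordinate is trivial.}
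By \eqref{eq:margin} we may assume that all $\kappa_i<H$. Suppose that some $g_i$ has a point at the center of a pit. The corresponding point of our triple has $d_i=H$, hence $d>0$, so it lies in that pit. By (P1), every $g_l$ then has a point in that pit, and in the same position of the triple. In particular no $g_l$ is an origin link.

Suppose that some $g_i$ is an outer link or a reduction. It uses the center of an entry $E$ and the center of a new pit. Any other gadget with a point in that new pit is an inner link to a shared entry of the next generation, and has no point in $E$. So all $g_l$ equal $g_i$, with the points in the same order. By (P3), $\Sigma h$ then equals $\Theta$ plus a constant, and Lemma~\ref{lem:template} gives $\Sigma h\ge h(0)$.

It remains to consider the case that all $g_i$ are inner links. If two of them had different entries, each would start in the entry of the other. This is impossible, since an inner link raises the generation by $1$ modulo $3$. So all have the same entry, and we may assume that it contains $y$. If $x$ or $z$ lies in a unit or a mirrored unit, then by (P1) all $g_i$ start in one pit. They then coincide, with the points in the same order, and Lemma~\ref{lem:template} applies again. Otherwise $v(x)=v(z)=0$, and $\Sigma u_0=u_0(0)$ by (P2). If $A'$ is the pattern of the entry, then
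\[
\gamma=-v(y)\le H-A'(\one)\le\min_ic_i\le\Gamma .
\]
The middle inequality holds because each $P_{g_i}$ has an integer point with $\xi'=1$ on the support of $A'$, and $v\le0$ at its first point.
\end{proof}

\section{Proof of main result}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
Let $k=2r+s\geq1$ and $f\in\Q^k\setminus\Z^k$. Let $q$ range over the positive integers with $qf\in\Z^k$.
\begin{enumerate}[\rm(a)]
\item Interpolation is a bijection from the minimal functions for $R_f(\frac1q\Z^k,\Z^k)$ onto the minimal functions in $\M_q^{r,s}$. For a minimal $\pi\in\M_q^{r,s}$ and any $m\in\Z_{\ge3}$, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\pi$ is a facet for $R_f(\R^k,\Z^k)$;
\item $\pi$ is extreme for $R_f(\R^k,\Z^k)$;
\item the restriction of $\pi$ to $\frac1{mq}\Z^k$ is extreme for $R_f(\frac1{mq}\Z^k,\Z^k)$.
\end{enumerate}
\item Suppose that no coordinate of $f$ is an integer. The facets in $\bigcup_q\M_q^{r,s}$ are dense, in the supremum norm, in the set of continuous minimal functions if and only if $s\le1$.
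\end{enumerate}
\end{theorem}

The hypothesis of (b) can be arranged by adding a row with fractional right-hand side to every row with integer right-hand side.

\begin{proof}
The bijection is Corollary~\ref{cor:minimal}. We work in lattice coordinates. Steps 1 and 2 prove (a), and Steps 3 to 6 prove (b).

\medskip\noindent\emph{Step 1: Continuity of perturbations.}
Let $\pi\in\M^{r,s}_q$ be minimal, and let $\pi'$ be a minimal function that is tight on all tight triples of $\pi$. The function $\pi$ is linear on each segment $[0,\pm\e^i]$. So $\pi'$ is additive and nonnegative there, and hence linear. By subadditivity $\pi'$ is Lipschitz. Thus $\bpi=\pi'-\pi$ is continuous and periodic, $\bpi(0)=0$, and $\Sigma\bpi=0$ on all tight triples of $\pi$. By the Facet Theorem, $\pi$ is a facet if every such $\bpi$ vanishes.

\medskip\noindent\emph{Step 2: The finite test.}
Facets are extreme, so (1) implies (2). If the restriction in (3) is the midpoint of two distinct minimal functions, then by \eqref{eq:refine} the function $\pi$ is the midpoint of their interpolants. These are minimal, so (2) implies (3).

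Assume (3), and suppose that $\bpi\ne0$. Choose a nonzero slice of $\bpi$ along the first factor. By Lemma~\ref{lem:detect}, some sampler does not annihilate it. Apply this sampler to all slices along the first factor. The result is nonzero and periodic. By (S1) it vanishes at the origin and is continuous in the other factors.

We claim that its sum over every tight triple in its domain is zero. The smallest face $\Phi_1\times\Phi_2\times\cdots$ of $\T$ containing such a triple is tight, by Corollary~\ref{cor:minimal}. Freeze the components in all factors but the first. The three resulting slices of $\bpi$ add up to zero on $\Phi_1$, and Lemma~\ref{lem:preserve} proves the claim.

Repeat this for each factor in turn. We obtain a nonzero periodic function on $\frac1m\Z^k$ that vanishes at $0$ and sums to zero on all tight triples. This contradicts (3), by Theorem~\ref{thm:tools}(iii). So (3) implies (1).

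\medskip\noindent\emph{Step 3: Two linear factors prevent density.}
Let $a\neq b$ be the coordinates of two linear factors, and let $\pi\in\M_q^{r,s}$ be extreme. Let $\omega$ be the function on $\frac13\Z$ of period $1$ with $\omega(0)=0$ and $\omega(\pm\frac13)=\pm1$. On $\frac13\Z^k$ put
\[
\tilde\pi(x)=\omega(x_a)\,\omega(x_b)\,\partial_a\partial_b\pi(x),
\]
read as $0$ if $x_a$ or $x_b$ is an integer. Let $(x^1,x^2,x^3)$ be a tight triple on this grid. Put $N_a=\{\nu:x_a^\nu\notin\Z\}$, and define $N_b$ likewise. Neither set has exactly one element. The triple stays tight if we change its $a$-th and $b$-th coordinates by small vectors $\alpha,\beta\in\R^3$ that have sum zero and are supported on $N_a$ and $N_b$. Therefore
\[
\sum_{\nu\in N_a\cap N_b}\alpha_\nu\beta_\nu\,\partial_a\partial_b\pi(x^\nu)=0
\]
for all such vectors, small or not. If $N_a=N_b$ has two elements, take $\alpha_\nu=\omega(x^\nu_a)$ and $\beta_\nu=\omega(x_b^\nu)$. Otherwise, for each $\nu\in N_a\cap N_b$ we can choose $\alpha,\beta$ whose supports meet exactly in $\nu$, so each of the derivatives vanishes. In both cases $\Sigma\tilde\pi=0$.

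By (a), $\tilde\pi=0$. So the mixed derivative vanishes on every unit square of the $(a,b)$-plane, and
\[
\pi(x+y)=\pi(x)+\pi(y)\qquad\text{for all }x\in\R\e^a,\ y\in\R\e^b .
\]
This identity passes to uniform limits. On a fine grid, take the minimal function with value $0$ at $0$, value $1$ at $F$, and value $\frac12$ elsewhere. Its interpolant is continuous and minimal, and it violates the identity.

\medskip\noindent\emph{Step 4: The approximating function for $s\le1$.}
Given $\pi_0$, take $h$ from Section~\ref{sec:height} and extend it by interpolation. For large $N$ we have $h(0)<0$. Put
\[
\pi=\frac12+\frac{h}{2|h(0)|}.
\]
By Proposition~\ref{prop:valid} and Corollary~\ref{cor:minimal}, $\pi$ is minimal. On the grid, $h-2\phi_0$ is bounded in terms of $k$, so $|\pi-\pi_0|=O(1/N)$ there. Taking $N$ and then $q$ large makes $\|\pi-\pi_0\|_\infty$ as small as we like. It remains to show that every $\bpi=\pi'-\pi$ from Step 1 vanishes.

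Each $P_g$ is described by integer bounds on defining forms of $x$, $y$ and $z$. For the corner and interval templates this follows from the conditions $\sigma_a=\sigma_b$ and $\sigma_{a'}=-\sigma_a$. So $P_g$ is a union of faces of $\T$. Its integer points are tight, and therefore
\begin{equation}\label{eq:gadget}
\Sigma\bpi=0\quad\text{on }P_g .
\end{equation}

\medskip\noindent\emph{Step 5: $\bpi$ vanishes on the lattice.}
We have $h(\pm\e^i)=h(0)+1$. So if $h$ increases from $x$ to $x\pm\e^i$, then $\pi(x\pm\e^i)=\pi(x)+\pi(\pm\e^i)$, and the same holds for $\pi'$. Around a closed line in direction $i$, the function $h$ has as many ascents as descents. Hence $\pi'(\e^i)=\pi'(-\e^i)$.

At a corner of $O_1$, the function $h$ equals $\|\xi\|_1-2\prod_i\xi_i$ plus a constant. Fix all coordinates but $i$ and $l$ at $1$. Both paths from $(0,0)$ to $(1,1)$ in the remaining square first ascend and then descend. So $\pi'(\e^i)-\pi'(\e^l)=\pi'(\e^l)-\pi'(\e^i)$. All the numbers $\pi'(\pm\e^i)$ are therefore equal, and $\pi'$ is a multiple of $\pi$ on the lattice. Since $\pi'(F)=\pi(F)$, we get $\bpi=0$ on $\Z^k$.

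By Step 1, $\bpi$ also vanishes on the segments $[0,\pm\e^i]$. The same additivity now gives:
\begin{equation}\label{eq:flat}
\text{$\bpi$ is constant on every axis-parallel segment on which $h$ has constant slope $1$ or $-1$.}
\end{equation}

\medskip\noindent\emph{Step 6: $\bpi$ vanishes everywhere.}
By a \emph{cube} we mean a face of a lattice translate of $[0,1]^k$. We show by induction on the dimension that $\bpi$ vanishes on every cube. Let $C$ be a cube with free coordinates $D\neq\emptyset$, and assume that $\bpi$ vanishes on all cubes of smaller dimension.

\emph{Step 6a. Cubes that need no gadget.}
If $D$ lies in one factor, then $C$ is an edge or a union of two triangles. On each of these, $h$ has slope $\pm1$ in every direction in $D$. If instead $u$ is independent of some coordinate $i\in D$ on $C$, then $h$ has constant slope $\pm1$ in direction $i$ on $C$. In both cases \eqref{eq:flat} joins every point of $C$ to the boundary of $C$, so $\bpi=0$ on $C$.

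\emph{Step 6b. Moving to an entry.}
Now let $u$ depend on every coordinate in $D$ on $C$. If $i\notin D$, translate $C$ in direction $i$ by unit steps, and stop when $u$ depends on $x_i$ on the cube $C+[0,1]\e^i$. This happens eventually: some box or mirrored box meets $C$, and its walls belong to no other box. The translation changes neither $u$ nor, by \eqref{eq:flat}, $\bpi$. Repeat with the larger cube and another coordinate. In the end a translate of $C$ is a face of a $k$-dimensional cube on which $u$ depends on all coordinates.

By (P1), and since background boxes do not meet mirrored background boxes, this cube belongs to a site or to the mirror image of a site. As $\bpi$ is odd, we may assume the former. Then $C$ is a target.

By \eqref{eq:gadget}, a link identifies $\bpi$ on its target with $-\bpi$ on a cube at $p'$ that has the same dimension and the dual pattern. An origin link leads in this way to a target of a bump. Every other link leads to the \emph{central cube} of an entry, which is the cube at its center whose free coordinates form the support of its pattern.

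So we may assume that $C$ is a central cube, with pattern $A$. If $A$ is a single negative term, apply Step 6b once more. It leads, by an inner link, to a central cube whose pattern is a single positive term. The following three cases remain.

\emph{Step 6c. $A$ has at least two terms.}
The entry has a split reduction. Its polytope projects onto $C$, and the other two points stay in cubes of smaller dimension. So $\bpi=0$ on $C$ by \eqref{eq:gadget}.

\emph{Step 6d. $A=\prod_{i\in D}(1-\xi_i)$, and $D$ strictly contains a planar factor $\{a,b\}$.}
If $\sigma_a=-\sigma_b$, the interpolant of $(1-\xi_a)(1-\xi_b)$ is $1-\max(\xi_a,\xi_b)$. By \eqref{eq:flat} we can decrease the smaller of $\xi_a,\xi_b$ to $0$ without changing $\bpi$. So $\bpi=0$ on $C$.

If $\sigma_a=\sigma_b$, the interpolant is $\max(0,1-\xi_a-\xi_b)$. Where $\xi_a+\xi_b\ge1$, we can increase $\xi_a$ to $1$ by \eqref{eq:flat}. The rest of $C$ is the projection of the polytope of the corner reduction. Its other two points stay in cubes of dimensions $|D|-1$ and $2<|D|$. So $\bpi=0$ on $C$.

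\emph{Step 6e. $A=\prod_{i\in D}(1-\xi_i)$, and $D$ meets each factor at most once.}
The entry has an interval reduction. Fix $\xi_a\in[0,1]$ for all $a\in D_0$. Then \eqref{eq:gadget} is an equation between three functions of one variable, valid for all $\xi_{a_0},\xi'_{a_0},\xi''_{a_0}\in[0,1]$ with sum $2$. By Lemma~\ref{lem:interval}, $\bpi$ is affine in $\xi_{a_0}\in[0,1]$. It vanishes at both endpoints, so $\bpi=0$ on $C$.

This completes the induction. Hence $\pi$ is a facet, and (b) is proved.
\end{proof}

We record two consequences.

\begin{corollary}
Given the table of rational values of a minimal function for $R_f(\frac1q\Z^k,\Z^k)$, one can decide in polynomial time whether its interpolant in $\M_q^{r,s}$ is a facet. Here $k$ is part of the input.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(a) with $m=3$ and Theorem~\ref{thm:tools}(iii), it suffices to find the rank of a linear system with $(3q)^k$ unknowns and at most $(3q)^{2k}+1$ equations. The table has $q^k$ entries, and $3q\le q^3$ because $q\ge2$.
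\end{proof}

\begin{corollary}
Let $s\le1$, let $f\in\Q^k$ have no integer coordinate, and let $x^1,\dots,x^n\in\Q^k$. Then the corner polyhedron $\operatorname{conv}\{y\in\Z^n_+:\sum_jx^jy_j\in f+\Z^k\}$ is the set of all $y\ge0$ that satisfy $\sum_j\pi(x^j)y_j\ge1$ for every facet $\pi\in\bigcup_q\M_q^{r,s}$.
\end{corollary}

\begin{proof}
A point $y\ge0$ outside the polyhedron is cut off by a minimal function of a finite group problem that contains the data \cite{gom}. The interpolant of this function is continuous and minimal. Any facet close enough to it also cuts off $y$.
\end{proof}

\appendix
\section{Postponed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
We describe one coordinate and omit its index. Every number that is chosen freely will be called a \emph{parameter}. Each is chosen from a nonempty open set, so we can keep the parameters, together with $1$, linearly independent over $\Q$. Since $f$ is rational, two expressions below agree modulo $1$ only if all parameters have the same coefficients in both.

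\textbf{[Order of the choices].}
First choose the background walls. Let $\rho>0$ be so small that these walls, their mirror images, $0$ and $f$ are more than $10\rho$ apart.

The number of bumps and the patterns of their targets are known in advance. So the lists of entries and of reductions are now determined. Choose the centers of the shared entries and the second points of the reductions in $(0,\rho)$. Choose the centers of the private entries in $(-\rho,0)$. We write $e,e'$ for centers of entries and $b$ for second points of reductions.

Let $\rho'<\rho$ be so small that every nonzero combination of the numbers $e,b$ with coefficients in $\{0,\pm1\}$ is more than $10\rho'$ away from $0$ and $\pm f$. Place the bumps within $\rho'$ of $f$, with pairwise disjoint arcs that avoid $f$. Then choose $O$ so small that its arc avoids the mirrored bumps and is shorter than the arc of every bump. For an origin link, $p$ has sign $-\sigma$, while $\sigma$ points out of $R$ at $p'$. So $(p'')^*=p+p'$ lies in the interior of $R$, as (G1) requires. We write $a$ for any wall chosen so far.

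The centers of the pits other than $O$ now have the forms
\begin{equation}\label{eq:centers}
e,\qquad b,\qquad f-e-b,\qquad f-a-e,
\end{equation}
where in the last form $e$ is private. If these pits were shrunk to their centers, the third points of the inner links would have the forms
\begin{equation}\label{eq:free}
f-e-e',\qquad f-b-e',\qquad e+b-e',\qquad a+e-e',\qquad f-a-e',
\end{equation}
the last for links that start in $O$. Here $e'$ is a shared entry of the next generation. So it differs from the entry $e$ with which the pit is associated.

The numbers \eqref{eq:centers} and their mirror images are pairwise distinct, and they differ from the numbers \eqref{eq:free}. None of all these numbers is a background wall or the mirror image of one. By the choice of $\rho$ and $\rho'$, none is within $\rho'$ of $0$ or $f$. We finally choose the pits small enough, taking as new parameters all their walls that do not pass through the center. This gives (P1).

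\textbf{[Proof of (P2)].}
The first sentence holds by construction. For a link we have $(p'')^*=p+p'$. For an inner or outer link $|p'|<\rho$, so the claim is clear if $p$ is a background wall or lies within $3\rho$ of $0$ or $f$. The only other possibility is that $p$ lies in the pit with center $f-a-e$, where $a$ is a background wall and $e$ is private. That pit lies in $(a^*,a^*+\rho)$, and $p'\in(0,\rho)$. So $p$ and $p+p'$ lie in the same chamber.

\textbf{[Proof of (P3) and (P4)].}
Every element of $V$ is of one of three kinds:
\begin{enumerate}[(i)]
\item a parameter;
\item the third point $f-\alpha-\beta$ of a gadget whose first two points $\alpha,\beta$ are parameters;
\item the third point $e+b-e'$ of an inner link whose first point is $f-e-b$.
\end{enumerate}
In (ii), the unordered pair $\{\alpha,\beta\}$ determines the gadget. Indeed, origin links have their own bumps, outer links have their own entries, and reductions have their own points $b$. An inner link that starts at $b$ uses an entry other than that of the reduction. Inner links from one pit use different entries. Two inner links cannot use the same pair in opposite orders, because of the generations. In (iii), the expression determines the pit and the entry, and hence the link.

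So the third points are pairwise distinct and are not parameters. Only those of reductions can be walls. The remaining walls are distinct parameters, and a center is a wall only for the term of its pattern that contains the given coordinate. This proves the statements about walls in (P3), and those about third points and uniqueness in (P4).

Call the sum of the coefficients of the parameters the \emph{degree}. It is $1$ in (i) and (iii), and $-2$ in (ii). So no element of $V$ equals $0$ or $f$, and no two add up to $f$. This completes (P3).

If three elements add up to $f$, then one is $f-\alpha-\beta$, and the other two have degree $1$ and sum $\alpha+\beta$. If both are parameters, they are $\alpha$ and $\beta$, and we have a gadget. Otherwise one is $e+b-e'$, and the other must cancel $-e'$. If the other is $e'$, then $\{\alpha,\beta\}=\{e,b\}$, and we have the inner link in (iii). If the other is of kind (iii), it must be $e'+b'-e$. The sum is then $b+b'$, but no gadget has the pair $\{b,b'\}$. This completes (P4).
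\end{proof}

\end{document}
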